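\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{Def}[teor]{Definition}
\newtheorem{rem}[teor]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ft}{f_{\mathrm{TAP}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{On Sanov's theorem for TAP local fields at high temperature.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The REM approximation of TAP free energies treats the local fields of the
SK-model as independent Gaussians and applies Sanov's theorem. We determine the
large deviations of the true fields, for external field $h\neq0$. For
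$\beta\le1$, the probability that the TAP-equations have an approximate solution
with a prescribed empirical measure obeys a full large deviation principle. The
rate is a relative entropy minus an explicit square. The same rate governs the
Gibbs magnetizations, for deviations whose cost is below a positive constant, and
it turns the variational principle of the REM approximation into Parisi's
one-step functional with $q_0=0$. For approximate TAP-solutions close to the
typical law, the rate remains valid in the whole open de Almeida--Thouless region.
\end{abstract}
\maketitle

\section{Introduction}
The free energy of a solution to the equations of Thouless, Anderson and Palmer
\cite{TAP}, TAP for short, depends only on the empirical measure of its local
fields. Kistler, Schmidt and Sebastiani \cite{KSS} build on this fact to
approximate the Sherrington--Kirkpatrick (SK) model by a nonlinear random energy
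model (REM); see \cite{SS} for a hierarchical version. They keep the functional,
make the fields independent, and solve the resulting model by Sanov's theorem.
In this paper we ask which theorem replaces Sanov's for the \emph{true} fields.

For $\beta\le1$ and $h\ne0$ we answer this for approximate TAP-solutions and for
every empirical measure. Sanov's rate needs two changes: the variance of the
reference Gaussian becomes the self-overlap, and one subtracts a square which
measures the failure of Gaussian integration by parts. Below a positive level,
this is also the rate for the empirical measure of the Gibbs magnetizations. For
approximate TAP-solutions near the typical law, the result extends to the open
de Almeida--Thouless (AT) region.

The correction also accounts for a discrepancy in \cite{KSS}. The Parisi function
found there resembles the one-step functional of the SK-model, but differs from
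it in several terms. For $\beta\le1$, the corrected rate reproduces the one-step
functional with $q_0=0$ term by term.

The expression for the rate is the functional form of the annealed complexity of
Bray and Moore \cite{BM}; rigorous Kac--Rice computations of this kind are found
in \cite{FMM,Bou1}. An expected number of solutions only bounds a probability
from above, and our main contribution is that this bound is attained for every
measure. The closest large deviation results we know of concern a single number,
the free energy \cite{T1,Bou2}, and the TAP-states which realize its upper
deviations \cite{Pei}. These works reach lower temperatures than ours, but they
do not prescribe the empirical measure. For Langevin dynamics, a Sanov-type
theorem with a nonlinear correction is due to Ben Arous and Guionnet \cite{BAG}.
We are not aware of a static counterpart, at any positive $\beta$.

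Section \ref{sec:sk} sets up the problem, Section \ref{sec:res} states the
results, and Section \ref{sec:proofs} proves them. Two appendices contain the
tools adapted from the literature.

\section{SK, TAP, and Sanov.}\label{sec:sk}
Throughout, $\beta>0$ and $h\neq0$. Let $G$ be the symmetric $N\times N$ matrix
with zero diagonal and independent centered Gaussian entries of variance $1/N$
above it. On $\R^N$ we use the normalized notation
\[
\la x,y\ra=\frac1N\sum_ix_iy_i,\qquad \|x\|^2=\la x,x\ra,\qquad
(x\otimes y)v=\la y,v\ra x .
\]
The Gibbs measure on $\{\pm1\}^N$ has weights proportional to
$\exp(\beta\sum_{i<j}G_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i)$, and $\hat m$
denotes its mean. The TAP free energy is
\[
\ft(m)=\frac\beta2\la m,Gm\ra+\frac1N\sum_i\big(hm_i-I(m_i)\big)
+\frac{\beta^2}4\big(1-\|m\|^2\big)^2,
\]
where $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$.

We parametrize magnetizations by local fields: $m=g(x)$ coordinatewise, with
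$g(t)=\tanh(h+\beta t)$. For a probability measure $\nu$ on $\R$ set
\[
q_\nu=\int g^2d\nu,\qquad \Lambda_\nu=\int g'd\nu=\beta(1-q_\nu),\qquad
a_\nu=\int (g')^2d\nu .
\]
We use the subscript $x$ when $\nu$ is the empirical measure
$l_x=N^{-1}\sum_i\delta_{x_i}$. The gradient of $\ft$ at $m=g(x)$, with respect
to $\la\cdot,\cdot\ra$, is $-\beta F(x)$, where
\[
F(x)=x+\Lambda_xm-Gm .
\]
The TAP-equations thus read $F(x)=0$. Substituting for $Gm$ gives the
representation on which \cite{KSS} is based:
\begin{equation}\label{shell}
\begin{gathered}
\ft(m)=\Phi(l_x)-\frac\beta2\la m,F(x)\ra,\\
\Phi(\nu)=\frac{\beta^2}4(1-q_\nu^2)
+\int\Big(\log\cosh(h+\beta t)-\frac\beta2\,t\,g(t)\Big)\nu(dt).
\end{gathered}
\end{equation}

\begin{rem}
Let $\gamma_v$ be the centered Gaussian law with variance $v$. The equation
$q=\int g^2d\gamma_q$ has a unique solution \cite[Proposition 1.3.8]{T2}, and
$\gamma_q$ is the limiting law of the fields in Bolthausen's iteration \cite{Bo}.
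We write $\Lambda=\Lambda_{\gamma_q}$ and $a=a_{\gamma_q}$. The condition
$a_x<1$ is Plefka's criterion \cite{Pl}, and $a<1$ defines the open AT region.
This region contains all $\beta\le1$.
\end{rem}

If the fields were independent standard Gaussians, observing $l_x\approx\nu$
would cost the relative entropy $H(\nu\mid\gamma_1)$. This suggests three
questions.
\begin{itemize}
\item[Q1.] How likely is it that the true TAP-equations have a solution with
$l_x\approx\nu$?
\item[Q2.] Does the answer also describe the Gibbs magnetizations?
\item[Q3.] What becomes of the Parisi function of \cite{KSS} when the true cost
is used?
\end{itemize}

\section{The entropy in TAP: definition, and main results.}\label{sec:res}
Probability measures on $\R$ carry the weak topology, and $W_p$ denotes the
Wasserstein distance. For $\eps>0$ and a set $A$ of measures, let
\[
\mathcal S_\eps=\{x\in\R^N:\|F(x)\|\le\eps\},\qquad
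p_{N,\eps}(A)=\PP(\exists x\in\mathcal S_\eps:\ l_x\in A).
\]
The elements of $\mathcal S_\eps$ are the \emph{approximate solutions}.

\begin{Def}
If $q_\nu>0$ and $H(\nu\mid\gamma_{q_\nu})<\infty$, set
\[
J(\nu)=H(\nu\mid\gamma_{q_\nu})-\frac{s_\nu^2}4,\qquad
s_\nu=\int\Big(\frac{t\,g(t)}{q_\nu}-g'(t)\Big)\nu(dt).
\]
Otherwise set $J(\nu)=\infty$.
\end{Def}

Gaussian integration by parts gives $s_\nu=0$ if $\nu=\gamma_{q_\nu}$. It is not
apparent from the definition that $J\ge0$; this is part of our first result.

\begin{teor}[Sanov principle]\label{t1}
Let $\beta\le1$ and $h\neq0$. Then $J$ is nonnegative, has compact level sets,
and vanishes only at $\gamma_q$. For every closed set $A$,
\begin{equation}\label{ub}
\lim_{\eps\downarrow0}\limsup_{N\to\infty}\frac1N\log p_{N,\eps}(A)\le-\inf_AJ,
\end{equation}
and for every open set $O$ and every $\eps>0$,
\begin{equation}\label{lb}
\liminf_{N\to\infty}\frac1N\log p_{N,\eps}(O)\ge-\inf_OJ .
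\end{equation}
\end{teor}

\begin{rem}
The bound $\beta\le1$ cannot be improved uniformly in $h$. At $h=0$ one computes
$J(\gamma_v)\to\log\beta-\frac14(\beta^2-\beta^{-2})$ as $v\downarrow0$, which is
negative for $\beta>1$. By continuity at a fixed small $v$, the function $J$
takes negative values for $\beta>1$ and small $h$, so that \eqref{lb} fails.
\end{rem}

Near the typical law, the restriction on $\beta$ can be replaced by the AT
condition.

\begin{teor}[Up to the AT line]\label{t2}
Let $\beta>0$ and $h\ne0$. Then \eqref{ub} holds for every closed
$A\subset\{\nu:a_\nu<1\}$. If $a<1$, there is $\delta>0$ such that for every
open $O$ and every $\eps>0$,
\[
\liminf_{N\to\infty}\frac1N\log p_{N,\eps}(O)\ge
-\inf\{J(\nu):\nu\in O,\ W_2(\nu,\gamma_q)<\delta\}.
\]
\end{teor}

The next result answers Q2. Let $\hat l_N$ be the empirical measure of the Gibbs
fields $g^{-1}(\hat m_i)$, $i\le N$.

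\begin{teor}[Gibbs magnetizations]\label{t3}
Let $\beta\le1$ and $h\ne0$. There is $c_0=c_0(\beta,h)>0$ such that
\[
\limsup_{N\to\infty}\frac1N\log\PP(\hat l_N\in A)\le-\min\{c_0,\inf_AJ\},\qquad
\liminf_{N\to\infty}\frac1N\log\PP(\hat l_N\in O)\ge-\inf_OJ
\]
for every closed $A$, and every open $O$ with $\inf_OJ<c_0$. The same holds for
$l_x$, where $x$ is any measurably chosen exact solution of $F(x)=0$.
\end{teor}

Above the level $c_0$ we do not determine the rate for the Gibbs magnetizations,
and our lower bound concerns approximate solutions only.

\subsection{Sanov vs.\ Parisi.}
We turn to Q3. With $q_0=0$, and without the constant $\log2$, the one-step
functional of the SK-model is
\[
P(v,\zeta)=\frac{\beta^2}4\big[(1-\zeta)v^2-2v+1\big]
+\frac1\zeta\log\int\cosh^\zeta(h+\beta t)\,\gamma_v(dt).
\]
Let $\nu^{v,\zeta}$ be the associated cavity law, the probability measure
proportional to $\cosh^\zeta(h+\beta t)\gamma_v(dt)$.

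\begin{teor}[Parisi principle]\label{t4}
Let $\beta\le1$, $h\ne0$ and $\Theta>0$. Then
\[
\max_{\nu:\,J(\nu)\le\Theta}\{\Phi(\nu)-J(\nu)+\Theta\}
=\min_{0\le v\le1,\ 0<\zeta\le1}\Big\{P(v,\zeta)+\frac\Theta\zeta\Big\},
\]
and the maximum is attained at $\nu^{v,\zeta}$ for some minimizer $(v,\zeta)$.
\end{teor}

With $H(\cdot\mid\gamma_1)$ in place of $J$ and $\Theta=\log2$, the left-hand
side is the Boltzmann--Gibbs principle of \cite{KSS}. Its dual has the quadratic
term $\frac{\beta^2}4(1+v^2)$, and its optimizer carries the additional factor
$\exp\zeta[-\frac\beta2tg(t)-\frac{\beta^2}2vg(t)^2]$. Both differences from
Parisi's theory disappear when the entropy is corrected, with no change to
$\Phi$. Theorem \ref{t4} is an identity between variational problems: its value
is not the SK free energy, which is replica symmetric for $\beta\le1$.

\section{Proofs.}\label{sec:proofs}
From now on we give $G$ independent centered Gaussian diagonal entries of
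variance $2/N$, so that it is a GOE matrix. The Gibbs measure is unchanged and
\eqref{shell} remains true. The map $F$ changes uniformly by at most
$(N^{-1}\sum_iG_{ii}^2)^{1/2}$, which exceeds a given positive number with
probability at most $e^{-cN^2}$. It therefore suffices to treat the GOE. Recall
that $\PP(\|G\|_\op>L)\le2e^{-N(L-2)^2/4}$ for $L>2$.

We metrize weak convergence by
$\dist(\nu,\nu')=W_1(\nu\circ g^{-1},\nu'\circ g^{-1})$, so that
$\dist(l_x,l_{x'})\le\|g(x)-g(x')\|$. We write $\varphi_\Sigma$ for the centered
Gaussian density with covariance $\Sigma$, and $Z$ for a standard Gaussian vector
in $\R^N$. With $m=g(x)$ and $D=\operatorname{diag}(\beta(1-m_i^2))$, the
Jacobian of $F$ is
\begin{equation}\label{hess}
\nabla F(x)=\mathcal H(m)D,\qquad
\mathcal H(m)=D^{-1}+\beta(1-\|m\|^2)-G-2\beta\,m\otimes m .
\end{equation}
The Hessian of $\ft$ is $-\beta\mathcal H$.

\subsection{The Sanov principle: proof of Theorem \ref{t1}.}
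The proof rests on the following elementary inequality. It is applied with
$d=g'$, and this is where $\beta\le1$ is needed.

\begin{lem}[Entropy inequality]\label{ent}
Let $z,u,d$ be random variables with $\E z^2<\infty$, $0<d\le1$,
$p:=\E u^2\le1$ and $p\,\E d<1$. Put $s=\E[zu]-\E d$. There are
$\lambda\in(0,1]$ and $\mu\in(0,1+|s|]$ such that
\begin{equation}\label{entineq}
\E\Big[\frac{z^2}2-\frac{(\lambda(z-u)+\mu u)^2}2
+\log\big(\lambda(1-d)+\mu d\big)\Big]\ge\frac{s^2}{2(1+p)},
\end{equation}
with strict inequality if $s\ne0$.
\end{lem}

\begin{proof}
Write $b=\E d$, $t=\E[zu]$ and $\theta=s/(1+p)$.

Suppose first that $\theta\le1-b$. With $\lambda=1$ and $\mu=1-\theta$, the
left-hand side equals $\theta t-\theta^2p/2+\E\log(1-\theta d)$. We have
\[
\E\log(1-\theta d)\ge-\theta b-\theta^2/2,
\]
strictly if $\theta\ne0$. For $\theta<0$ this follows from
$\log(1+y)>y-y^2/2$ for $y>0$. For $0<\theta\le1-b$, concavity gives
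\[
\E\log(1-\theta d)\ge b\log(1-\theta)>-b\theta-\frac{b\theta^2}{2(1-\theta)}
\ge-b\theta-\frac{\theta^2}2 .
\]
The left-hand side of \eqref{entineq} is thus at least
$\theta s-\theta^2(1+p)/2$, as required.

Suppose now that $\theta>1-b$, that is, $t>t_0:=1+p(1-b)$. Then $p>0$. Take
\[
\mu=b,\qquad\lambda=\frac{1-pb}{t-p}\in(0,1),
\]
so that $\lambda t-(\lambda-\mu)p=1$. Since $\E z^2\ge t^2/p$,
\[
\E\big[z^2-(\lambda z-(\lambda-\mu)u)^2\big]
\ge(1-\lambda^2)\frac{t^2}p+2\lambda(\lambda-\mu)t-(\lambda-\mu)^2p
=\frac{t^2-1}p .
\]
By concavity of the logarithm, the left-hand side of \eqref{entineq} is at least
\[
k(t)=\frac{t^2-1}{2p}+(1-b)\log\frac{1-pb}{t-p}+b\log b .
\]
Using $b\log b+1-b\ge(1-b)^2/2$ we get
\[
k(t_0)\ge\frac{(1+p)(1-b)^2}2=\frac{(t_0-b)^2}{2(1+p)} .
\]
For $t>t_0$ we have $t-p>1-pb\ge1-b$, hence $k'(t)\ge t/p-1>(t-b)/(1+p)$. The
last inequality holds because $t_0/p-1=1/p-b\ge1-b$ and $1/p>1/(1+p)$.
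Integrating from $t_0$ concludes the proof.
\end{proof}

\emph{Properties of $J$.} Let $J(\nu)<\infty$. Apply the lemma with $t\sim\nu$,
$z=t/\sqrt{q_\nu}$, $u=g(t)/\sqrt{q_\nu}$ and $d=g'(t)$, so that $p=1$. The map
$T(t)=(\lambda(t-g(t))+\mu g(t))/\sqrt{q_\nu}$ is an increasing bijection of
$\R$. Let $\pi$ be the image of $\gamma_1$ under $T^{-1}$. The left-hand side of
\eqref{entineq} is $\int\log(d\pi/d\gamma_{q_\nu})\,d\nu$, which is at most
$H(\nu\mid\gamma_{q_\nu})$. Hence $J(\nu)\ge0$. Equality forces $s_\nu=0$, then
$\nu=\gamma_{q_\nu}$, and finally $q_\nu=q$. Conversely $J(\gamma_q)=0$.

With $r=\int t^2d\nu/q_\nu$ we have
$H(\nu\mid\gamma_{q_\nu})\ge\frac12(r-1-\log r)$ and $|s_\nu|\le\sqrt r+\beta$.
So $r$ is bounded on each level set of $J$. Moreover,
\begin{equation}\label{qmin}
\sqrt{q_\nu}\ge|\tanh h|-\beta\Big(\int t^2d\nu\Big)^{1/2}.
\end{equation}
Each level set therefore lies in a compact set
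\begin{equation}\label{K}
\mathcal K=\Big\{\nu:\int t^2d\nu\le C,\ q_\nu\ge1/C\Big\}.
\end{equation}
On $\mathcal K$ the function $s_\nu$ is continuous and
$H(\nu\mid\gamma_{q_\nu})$ is lower semicontinuous. Hence the level sets are
compact.

\medskip
\emph{The lower bound.} For $\tau\in(0,1)$ we count solutions by the random
measure
\[
\mathcal N_\tau(B)=\int_B\varphi_{\tau^2}(F(x))\,
\mathbf 1_{\{\|F(x)\|\le2\tau\}}\,e^{N\Lambda_x^2/2}\,dx .
\]
This is a smoothed Kac--Rice count, with the determinant replaced by its typical
value. Let $\varrho_\tau$ be the density of $\E\mathcal N_\tau$. Both moments of
$\mathcal N_\tau$ are computed from one identity. For $\xi,w\in\R^N$, $v>0$ and
$b\in\R$, put $p=\|w\|^2/v$ and $s=\la\xi,w\ra/v-b$. The inversion formula for
rank-one perturbations gives
\begin{equation}\label{square}
e^{Nb^2/2}\,\varphi_{v+w\otimes w}(\xi+bw)
=\frac{\varphi_v(\xi)}{\sqrt{1+p}}\,\exp\frac{Ns^2}{2(1+p)} .
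\end{equation}
Given $\nu$ with $q_\nu>0$ and $R$ with $\int t^2d\nu<R^2$, let
\[
B_r(\nu)=\{x:\dist(l_x,\nu)<r,\ \|x\|<R\}.
\]

\begin{lem}[First moment]\label{first}
Let $\beta>0$ and $\eta>0$. If $r$ and $\tau$ are small enough, then for large
$N$ and all $x\in B_r(\nu)$,
\[
\Big|\frac1N\log\frac{\varrho_\tau(x)}{\varphi_{q_\nu}(x)}-\frac{s_\nu^2}4\Big|
\le\eta .
\]
\end{lem}

\begin{proof}
The vector $Gm$ has covariance $\Sigma=q_x+m\otimes m$. Under the law of $G$
reweighted by $\varphi_{\tau^2}(F(x))$, the vector $F(x)$ is Gaussian with
covariance at most $\tau^2$. Its mean is
$\tau^2(\Sigma+\tau^2)^{-1}(x+\Lambda_xm)$, which has norm $O(\tau^2)$. The
indicator therefore changes $\varrho_\tau$ by a factor tending to one. Without
it, $\varrho_\tau(x)$ is given by \eqref{square} with $\xi=x$, $w=m$,
$b=\Lambda_x$ and $v=q_x+\tau^2$. As $r,\tau\to0$ we have $v\to q_\nu$, $p\to1$
and $s\to s_\nu$, uniformly on $B_r(\nu)$, because $\|x\|<R$.
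\end{proof}

The next lemma says that the expected count stays polynomial after conditioning
on the action of $G$ on any one vector.

\begin{lem}[Conditional first moment]\label{second}
Let $\beta\le1$. For all $\tau,R,K$ there is $C$ such that, whenever $\|e\|=1$
and $\|y\|\le K$,
\[
\E\big[\mathcal N_\tau(\{\|x\|<R\})\,\big|\,Ge=y\big]\le CN^4 .
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the projection onto $e^\perp$. Fix $x$ with $\|x\|<R$, and put
$m=g(x)$, $c=\la m,e\ra$ and $w=m-ce$. Given $Ge=y$,
\[
F(x)=\xi+\Lambda_xw-\Pi G\Pi w,\qquad
\xi=x-cy+\big(c\Lambda_x-\la y,w\ra\big)e .
\]
The vector $\Pi G\Pi w$ is independent of $Ge$ and has covariance
$\|w\|^2\Pi+w\otimes w$. Set $v=\|w\|^2+\tau^2$. Adding $\tau^2$ to this
covariance gives a matrix which is at most $v+w\otimes w$, and whose determinant
is smaller by the factor $\tau^2/v$. By \eqref{square}, the conditional intensity
of $\mathcal N_\tau$ at $x$ is at most
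\[
\frac{\sqrt v}\tau\,\varphi_v(\xi)\exp\frac{Ns^2}{2(1+p)},\qquad
p=\frac{\|w\|^2}v<1,\quad s=\frac{\la\xi,w\ra}v-\Lambda_x .
\]
Apply Lemma \ref{ent} to $(z,u,d)=(\xi_i/\sqrt v,\,w_i/\sqrt v,\,g'(x_i))$, with
$i$ uniformly distributed. The intensity is then at most
$(\sqrt v/\tau)L_\alpha(x)$, where
\[
\begin{gathered}
L_\alpha(x)=\varphi_1(T_\alpha x)
\prod_i\big(\alpha_1(1-g'(x_i))+\alpha_2g'(x_i)\big),\\
T_\alpha x=\alpha_1(x-g(x))+\alpha_2g(x)+\alpha_3y+\alpha_4e .
\end{gathered}
\]
Here $\alpha_1=\lambda/\sqrt v$ and $\alpha_2=\mu/\sqrt v$ are positive. The
parameter $\alpha\in\R^4$ depends on $x$, but it is bounded in terms of
$\tau,R,K$.

Round each coordinate of $\alpha$ up to a multiple of $1/N$. The product does not
decrease, and $N\|T_\alpha x\|^2$ changes by $O(1)$. So the intensity is at most
$C\sum_\alpha L_\alpha(x)$, where the sum runs over a fixed grid of $O(N^4)$
points with $\alpha_1,\alpha_2>0$. For each fixed $\alpha$, the map $T_\alpha$ is
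a diffeomorphism of $\R^N$ whose Jacobian determinant is the product above. Hence
$\int L_\alpha=1$.
\end{proof}

The last step is Shtarkov's bound for the integral of a maximized likelihood
\cite{Sh}.

Now let $\nu\in O$ with $J(\nu)<\infty$, and let $B=B_r(\nu)$ with $r$ small.
For $x\in B$, the vector $F(x)$ is a function of $Ge$, where $e=m/\|m\|$, and
$\|F(x)\|\le2\tau$ bounds $\|Ge\|$. Conditioning on $Ge$ inside one of the two
integrals, Lemma \ref{second} gives
$\E\mathcal N_\tau(B)^2\le CN^4\,\E\mathcal N_\tau(B)$. By Cauchy--Schwarz,
\[
\PP(\mathcal S_{2\tau}\cap B\ne\emptyset)\ge\frac{\E\mathcal N_\tau(B)}{CN^4}.
\]
The change of measure in the proof of Sanov's theorem shows that
\begin{equation}\label{tilt}
\nu^{\otimes N}(B)\to1\quad\Longrightarrow\quad
\liminf_{N\to\infty}\frac1N\log\gamma_{q_\nu}^{\otimes N}(B)
\ge-H(\nu\mid\gamma_{q_\nu}).
\end{equation}
Combining this with Lemma \ref{first}, and using monotonicity in $r$ and $\eps$,
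we obtain
\begin{equation}\label{lbloc}
\liminf_{N\to\infty}\frac1N\log\PP(\mathcal S_\eps\cap B_r(\nu)\ne\emptyset)
\ge-J(\nu)\qquad\text{for all }r,\eps>0 .
\end{equation}
This proves \eqref{lb}.

\medskip
\emph{The upper bound.} Here $\beta$ is arbitrary. For a matrix $M$ with singular
values $\mathsf s_i$, let $\ell_\kappa(M)=\sum_i\log\max(\mathsf s_i,\kappa)$.
Given $a_0<1$ and $\kappa,L,\eta>0$, let $\Omega$ be the event that
$\|G\|_\op\le L$ and
\[
\big|\ell_\kappa(\nabla F(x))-N\Lambda_x^2/2\big|\le\eta N
\quad\text{for all $x$ with $a_x\le a_0$.}
\]
By Proposition \ref{det}, for all $\kappa\le\kappa_0(\beta,a_0)$ and large $N$,
\begin{equation}\label{Omega}
\PP(\Omega^c,\ \|G\|_\op\le L)\le e^{-cN^2}.
\end{equation}

\begin{lem}[Mass of a solution]\label{mass}
There is $C=C(\beta,\kappa,L)$ such that the following holds on $\Omega$, for
small $\tau$ and large $N$. If $x_0\in\mathcal S_{\tau^2}$ and $a_{x_0}\le a_0$,
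then
\[
\mathcal N_\tau\big(\{\|x-x_0\|\le2\tau/\kappa\}\big)\ge e^{-N(\eta+C\tau)} .
\]
\end{lem}

\begin{proof}
Let $M=\nabla F(x_0)$ and $Q=\max((M^\top M)^{1/2},\kappa)^{-1}$, in the sense of
functional calculus. Then $\|MQ\|_\op\le1$, $\|Q\|_\op\le1/\kappa$ and
$\det Q=e^{-\ell_\kappa(M)}$. Substitute $x=x_0+\Delta$ with $\Delta=\tau QZ$. By
Taylor's formula,
\[
\|F(x)-F(x_0)-M\Delta\|^2\le\frac CN\sum_i\Delta_i^4,
\]
and $\E_Z\Delta_i^4\le3\tau^4/\kappa^4$. With probability at least $1/2$ over
$Z$, we therefore have $\|Z\|\le3/2$ and $\|F(x)\|\le\tau\|Z\|+C\tau^2\le2\tau$.
The mass of the ball is at least the expectation, restricted to this event, of
\[
\exp\Big(-\ell_\kappa(M)+\frac N2\Lambda_x^2
-\frac N2\big(\tau^{-2}\|F(x)\|^2-\|Z\|^2\big)\Big).
\]
Since $|\Lambda_x-\Lambda_{x_0}|\le C\tau$, the exponent is at least
$-N(\eta+C\tau)$.
\end{proof}

If $\|G\|_\op\le L$, every $x\in\mathcal S_\eps$ satisfies
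$\|x\|\le(L+\beta)\sqrt{q_x}+\eps$. By \eqref{qmin}, for small $\eps$ the measure
$l_x$ lies in a set $\mathcal K$ of the form \eqref{K}, with $C=C(L)$. Take
$R=\sqrt C+1$, and let $\nu\in\mathcal K$ with $a_\nu<a_0<1$. For small $r$,
$\tau\ll r$ and $\eps\le\tau^2$, Lemma \ref{mass}, Markov's inequality and Lemma
\ref{first} give
\[
\begin{aligned}
\PP\big(\Omega,\ \exists x\in\mathcal S_\eps:\dist(l_x,\nu)<r\big)
&\le e^{2N\eta}\,\E\mathcal N_\tau(B_{2r}(\nu))\\
&\le e^{N(3\eta+s_\nu^2/4)}\,\gamma_{q_\nu}^{\otimes N}(B_{2r}(\nu)).
\end{aligned}
\]
By Sanov's theorem, the exponential rate of the last expression is at most
$3\eta-J(\nu)$ in the limit $r\downarrow0$. Suppose that $a_\nu<1$ on
$A\cap\mathcal K$. Covering this compact set by finitely many such balls and
using \eqref{Omega}, we bound the left-hand side of \eqref{ub} by
$\max\{-\inf_AJ,-(L-2)^2/4\}$. Letting $L\to\infty$ gives \eqref{ub}.

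For $\beta\le1$ we have $a_\nu\le1-q_\nu<1$ on $\mathcal K$, so this applies to
every closed $A$. We have proved Theorem \ref{t1}, and also the first claim of
Theorem \ref{t2}. \qed

\subsection{Up to the AT line: proof of Theorem \ref{t2}.}
For $\beta>1$ we replace Lemma \ref{second} by a local uniqueness statement.
Studying uniqueness around a planted TAP-solution follows Huang \cite{Hu}, and
deriving local concavity from the Sudakov--Fernique inequality follows
\cite{CFM,Ce}. For the bulk of the spectrum of $\mathcal H$, see \cite{GSS}.

Let $U_\delta=\{x:W_2(l_x,\gamma_q)<\delta\}$ and
\[
f_*=\Phi(\gamma_q)=\int\log\cosh(h+\beta t)\,\gamma_q(dt)+\frac{\beta^2}4(1-q)^2 .
\]
Given $\rho,\kappa_1>0$, call $x$ \emph{rigid} if, for all $m'\in(-1,1)^N$,
\begin{itemize}
\item[R1)] $\|m'-g(x)\|\le\rho$ implies $\mathcal H(m')\ge\kappa_1$;
\item[R2)] $\|m'-g(x)\|\ge\rho$ and $|\|m'\|^2-q|\le\kappa_1$ imply
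$\ft(m')\le f_*-\kappa_1$.
\end{itemize}

\begin{lem}\label{rigid}
Let $a<1$. There are $\rho,\kappa_1,\delta,c>0$ such that for large $N$, all
$x\in U_\delta$ and all $\|f\|\le\delta$,
\[
\PP(x\text{ is not rigid}\mid F(x)=f)\le e^{-cN}.
\]
\end{lem}

\begin{proof}
Put $m=g(x)$, $e=m/\sqrt{q_x}$ and $\xi=x/\sqrt{q_x}$, and let $\Pi$ project onto
$e^\perp$. The conditioning reads $Ge=\xi+\Lambda_xe-f/\sqrt{q_x}$. Since
$\la\xi,e\ra=\Lambda_x+s_x$ and $s_x=O(\delta)$, it gives
\[
G=\Pi G\Pi+\xi\otimes e+e\otimes\xi+O(\delta)
\]
in operator norm. The error is deterministic, and the law of $\Pi G\Pi$ is
unchanged. By Proposition \ref{SF}, it suffices to bound the expected suprema
behind R1) and R2) with a fixed margin, after replacing $\la\Pi v,G\Pi v\ra$ by
$2\|\Pi v\|\la Z,\Pi v\ra$. As $\la Z,e\ra\to0$, we may use
$2\|\Pi v\|\la Z,v\ra$ instead. Below, $o(1)$ denotes errors which are uniform in
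the variables being maximized, and which vanish in $L^1$ as $N\to\infty$ and then
the small parameters tend to zero.

\emph{R1).} The small parameters are $\delta$ and $\rho$. Let $\|v\|=1$,
$t=\la v,e\ra$, $D'=\operatorname{diag}(\beta(1-m_i'^2))$ and
\[
w=\sqrt{1-t^2}\,Z+t(\xi+2\beta qe).
\]
After the replacement, $-\la v,\mathcal H(m')v\ra$ becomes
\[
2\la w,v\ra-\la v,D'^{-1}v\ra-\Lambda-2\beta qt^2+o(1).
\]
By \eqref{compl}, this is at most
\begin{equation}\label{r1}
\la w,D'w\ra-\Lambda-2\beta qt^2-\beta^{-1}(1-\|D'w\|)^2+o(1).
\end{equation}
The squares $w_i^2$ are asymptotically uniformly integrable, since
$x\in U_\delta$. So $D'$ may be replaced by $D$ in \eqref{r1}.

Let $X\sim\gamma_q$ and $b=\E(gg')'(X)$. From $g''=-2\beta gg'$ and Gaussian
integration by parts,
\[
\E[X^2g']=q(\Lambda-2\beta qb),\qquad\E[Xgg']=qb,\qquad2\beta\,\E[g^2g']=a-b .
\]
Hence $\E[g'(X+2\beta qg)^2]=q(\Lambda+2\beta qa)$, with $g$ and $g'$ evaluated
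at $X$. It follows that $\la w,Dw\ra=\Lambda+2\beta qat^2+o(1)$. Also
$\|Dw\|\le\sqrt a+C|t|+o(1)$. Thus \eqref{r1} is at most
\[
-2\beta q(1-a)t^2-\beta^{-1}(1-\sqrt a-C|t|)_+^2+o(1),
\]
which is negative uniformly in $t\in[-1,1]$. This fixes $\rho$.

\emph{R2).} The small parameters are now $\delta$ and $\kappa_1$. Let $r$ be
$\la m',m\ra$ truncated to $[-q,q]$, and let $x^r=(r/q)x+\sqrt{q-r^2/q}\,Z$. The
empirical measure of $x^r$ tends to $\gamma_q$. After the replacement, $\ft(m')$
becomes
\[
\frac1N\sum_i\big((h+\beta x_i^r)m_i'-I(m_i')\big)+\frac{\beta^2}4(1-q)^2+o(1).
\]
Since $I''\ge1$, this is at most $f_*-\frac12\|m'-g(x^r)\|^2+o(1)$.

Let $\psi(r)=\E g(X)g(X')$, where $X,X'\sim\gamma_q$ are jointly Gaussian with
covariance $r$. Then $\psi(q)=q$ and $|\psi'|\le a$. Testing against $m$ gives
\[
\|m'-g(x^r)\|\ge\psi(r)-r+o(1)\ge(1-a)(q-r)+o(1).
\]
Finally $q-r=\frac12\|m'-m\|^2+o(1)\ge\rho^2/2+o(1)$. So the expected supremum is
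at most $f_*-(1-a)^2\rho^4/8+o(1)$.
\end{proof}

Decrease $\delta$ so that $a_x\le a_0<1$ on $U_\delta$. By \eqref{shell}, we may
also assume that every $x\in U_\delta\cap\mathcal S_\delta$ has
$|q_x-q|\le\kappa_1$ and $\ft(g(x))>f_*-\kappa_1$. Suppose that a rigid point
exists. By R2), the set $g(U_\delta\cap\mathcal S_\delta)$ then lies in the
convex set on which R1) applies. Hence, for all
$x,x'\in U_\delta\cap\mathcal S_\delta$,
\begin{equation}\label{inj}
\mathcal H(g(x))\ge\kappa_1,\qquad
\|F(x)-F(x')\|\ge\kappa_1\|g(x)-g(x')\| .
\end{equation}

Let $\nu\in O$ with $W_2(\nu,\gamma_q)<\delta$ and $J(\nu)<\infty$. Fix $\eta>0$,
choose $r$ and $\tau\le\min(\delta,\eps)/2$ small, and put
$B=B_r(\nu)\cap U_\delta$. Let $Y$ be the $\mathcal N_\tau$-mass of the rigid
points of $B$. By Lemma \ref{rigid}, $\E Y\ge\frac12\E\mathcal N_\tau(B)$. Lemma
\ref{first} and \eqref{tilt} then give $\E Y\ge e^{-N(J(\nu)+2\eta)}$ for large
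$N$.

We have the deterministic bound $Y\le e^{C(\tau)N}$. For $L$ large, \eqref{Omega}
therefore gives $\E[Y;\Omega]\ge\frac12\E Y$, whatever the choice of
$\kappa\le\kappa_0$. By \eqref{hess},
\[
(\nabla F)^{-1}=1+(G-\Lambda_x+2\beta\,m\otimes m)\mathcal H^{-1}.
\]
Choose $\kappa$ with $1/\kappa\ge1+(L+3\beta)/\kappa_1$. On
$\Omega\cap\{Y>0\}$, \eqref{inj} shows that $F$ is injective on
$B\cap\mathcal S_\delta$, and that on this set
\[
|\det\nabla F(x)|=e^{\ell_\kappa(\nabla F(x))}\ge e^{N(\Lambda_x^2/2-\eta)} .
\]
Changing variables from $x$ to $F(x)$ gives $Y\le e^{N\eta}$. Therefore
\[
p_{N,\eps}(O)\ge\PP(Y>0)\ge e^{-N\eta}\,\E[Y;\Omega]
\ge\tfrac12e^{-N(J(\nu)+3\eta)} .
\]
Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection{The Gibbs magnetizations: proof of Theorem \ref{t3}.}
Since $\beta\le1$ we have $a<1$, and we keep the constants of the previous
subsection. A maximizer $m^*$ of $\ft$ lies in $(-1,1)^N$, so
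$x^*=g^{-1}(m^*)$ solves $F(x^*)=0$.

\begin{lem}\label{unique}
There are $\eps_0,c_0>0$ such that for large $N$, with probability at least
$1-e^{-c_0N}$,
\begin{equation}\label{close}
\|g(x)-m^*\|\le\|F(x)\|/\kappa_1\qquad\text{for all }x\in\mathcal S_{\eps_0}.
\end{equation}
\end{lem}

\begin{proof}
Take $L=3$ and $R=6$. Call $x\in B_{2r}(\gamma_q)$ \emph{bad} if it is not rigid
or not in $U_{\delta/2}$. The function $x\mapsto W_2(l_x,\gamma_q)$ is
$1$-Lipschitz for $\|\cdot\|$, and its mean under $\gamma_q^{\otimes N}$ tends to
zero. So $\gamma_q^{\otimes N}(U_{\delta/2}^c)$ is exponentially small. By Lemmas
\ref{first} and \ref{rigid},
\[
\E\mathcal N_\tau(\text{bad points})\le e^{N(\eta-c)}
\]
for small $r,\tau$, with $c>0$ independent of $\eta,r,\tau$. Take $\eta=c/4$,
then $r$ small, and then $\tau\ll r$.

By Theorem \ref{t1}, there is $\eps_0\le\min(\tau^2,\delta)$ such that, outside
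an event of exponentially small probability, $\Omega$ holds and every
$x\in\mathcal S_{\eps_0}$ has $\dist(l_x,\gamma_q)<r$. By Markov's inequality, we
may also assume that the bad points have mass less than $e^{-2N\eta}$. By Lemma
\ref{mass}, each $x\in\mathcal S_{\eps_0}$ then lies within distance
$2\tau/\kappa\le\delta/2$ of a rigid point of $U_{\delta/2}$. So
$\mathcal S_{\eps_0}\subset U_\delta$, and a rigid point exists because
$x^*\in\mathcal S_{\eps_0}$. Now apply \eqref{inj} with $x'=x^*$.
\end{proof}

Assume \eqref{close}, and let $\|y\|\le\beta\eps_0$. A maximizer $g(x)$ of
$\ft+\la y,\cdot\ra$ satisfies $\beta F(x)=y$. Hence
\[
\max_m\{\ft(m)+\la y,m\ra\}\le\ft(m^*)+\la y,m^*\ra+\frac{\|y\|^2}{\beta\kappa_1}.
\]
Let $Z_N(y)$ be the partition function with additional field $y$, as defined in
Appendix \ref{appB}. By Jensen's inequality and Proposition \ref{tap}, for any
fixed $\eta>0$ and outside a further event of probability $e^{-c_0N}$,
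\[
\la y,\hat m\ra\le\frac1N\log\frac{Z_N(y)}{Z_N(0)}
\le\la y,m^*\ra+\frac{\|y\|^2}{\beta\kappa_1}+2\eta
\]
for all such $y$. Taking $y$ of norm $\sqrt\eta$ in the direction of $\hat m-m^*$
gives $\|\hat m-m^*\|\le C\sqrt\eta$.

Thus for every $t>0$, all small $\eps$ and large $N$, with probability at least
$1-2e^{-c_0N}$ every $x\in\mathcal S_\eps$ satisfies $\dist(l_x,\hat l_N)\le t$.
The constant $c_0$ does not depend on $t$. Writing $A^t$ for the closed
$t$-neighborhood of $A$, we get
\[
\begin{gathered}
\PP(\hat l_N\in A)\le p_{N,\eps}(A^t)+2e^{-c_0N},\\
\PP(\dist(\hat l_N,\nu)<2t)\ge p_{N,\eps}(\{\dist(\cdot,\nu)<t\})-2e^{-c_0N}.
\end{gathered}
\]
Both claims now follow from Theorem \ref{t1}, since compactness of the level sets
gives $\inf_{A^t}J\to\inf_AJ$. An exact solution for the matrix with zero
diagonal lies in $\mathcal S_\eps$ outside an event of probability $e^{-cN^2}$,
so the same argument applies to it. \qed

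\subsection{The Parisi principle: proof of Theorem \ref{t4}.}
We use Guerra's bound for fractional moments \cite{T1}: for $0<\zeta\le1$ and
$0\le v\le1$,
\[
\frac1N\log\E Z_N(0)^\zeta\le\zeta P(v,\zeta).
\]
Indeed, along the interpolation from independent fields of variance $\beta^2v$ to
the SK-model, the derivative of the left-hand side is an average of
\[
\frac{\zeta\beta^2}4
\Big[1-2v+(1-\zeta)\big(v^2-(\la\sigma^1,\sigma^2\ra-v)^2\big)\Big].
\]
Let $J(\nu)<\infty$. By \eqref{lbloc}, \eqref{shell} and Proposition \ref{tap},
for every $\eta>0$ and large $N$ we have $Z_N(0)\ge e^{N(\Phi(\nu)-\eta)}$ with
probability at least $e^{-N(J(\nu)+\eta)}$. Hence
$\zeta\Phi(\nu)-J(\nu)\le\zeta P(v,\zeta)$. If $J(\nu)\le\Theta$, it follows that
\begin{equation}\label{dual}
\Phi(\nu)-J(\nu)+\Theta\le\Phi(\nu)+\frac{\Theta-J(\nu)}\zeta
\le P(v,\zeta)+\frac\Theta\zeta .
\end{equation}

The right-hand side diverges as $\zeta\downarrow0$, so it has a minimizer
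$(v,\zeta)$. With $\nu=\nu^{v,\zeta}$,
\[
\partial_vP=\frac{\beta^2}2(1-\zeta)(v-q_\nu),
\]
and $v-q_\nu$ is negative at $v=0$ and positive at $v=1$. So $q_\nu=v$ if
$\zeta<1$. If $\zeta=1$, then $P$ does not depend on $v$, and we choose $v$ such
that $q_\nu=v$. Integration by parts gives
$\int tg(t)\,\nu(dt)=v(\Lambda_\nu+\zeta\beta v)$, that is, $s_\nu=\zeta\beta v$.
Moreover,
\[
H(\nu\mid\gamma_v)=\zeta\int\log\cosh(h+\beta t)\,\nu(dt)
-\log\int\cosh^\zeta(h+\beta t)\,\gamma_v(dt).
\]
Substituting these expressions yields
\[
\zeta\Phi(\nu)-J(\nu)=\zeta P(v,\zeta),\qquad
\partial_\zeta P(v,\zeta)=J(\nu)/\zeta^2 .
\]
By the second identity, minimality gives $J(\nu)\le\Theta$, with equality if
$\zeta<1$. By the first, both inequalities in \eqref{dual} are then equalities.
\qed

\appendix
\section{Gaussian comparison, and determinants.}
In both appendices $G$ is the GOE matrix of Section \ref{sec:proofs}.

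\begin{prop}\label{SF}
Let $(w_t)$ be a family of vectors with $\|w_t\|\le1$, and let $(c_t)$ be
deterministic and bounded above. Then $S=\sup_t\{\la w_t,Gw_t\ra+c_t\}$ satisfies
\[
\E S\le\E\sup_t\{2\|w_t\|\la Z,w_t\ra+c_t\},\qquad
\PP(S\ge\E S+\eta)\le e^{-N\eta^2/4}.
\]
\end{prop}

\begin{proof}
For two vectors $w,w'$, the variance of the increment of the second process
exceeds that of the first by
\[
\frac2N\Big[(\|w\|^2-\|w'\|^2)^2+2\big(\|w\|\|w'\|-\la w,w'\ra\big)^2\Big]\ge0 .
\]
Apply the Sudakov--Fernique inequality and Gaussian concentration.
\end{proof}

We combine this with a completion of the square: if $0<D\le\beta$ is diagonal and
$\|v\|=1$, then
\begin{equation}\label{compl}
2\la w,v\ra-\la v,D^{-1}v\ra\le\la w,Dw\ra-\beta^{-1}(1-\|Dw\|)^2 .
\end{equation}

\begin{prop}\label{det}
For $a_0<1$ there is $\kappa_0>0$ such that \eqref{Omega} holds for all
$\kappa\le\kappa_0$ and $L,\eta>0$, with some $c>0$.
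\end{prop}

\begin{proof}
Fix $d\in(0,\beta]^N$ with $\|d\|^2\le a_0$. Put $D=\operatorname{diag}(d)$,
$b=N^{-1}\sum_id_i$ and $M=1+(b-G)D$. All estimates below are uniform in $d$.

We have $\la Z,DZ\ra=b+o(1)$ and $\|DZ\|\le\sqrt{a_0}+o(1)$. By Proposition
\ref{SF} and \eqref{compl}, with probability tending to one the matrix
$\mathcal H_0=D^{-1}+b-G$ is bounded below by a positive constant, and
$\|G\|_\op\le3$. On this event $\det M>0$, and
$M^{-1}=1+(G-b)\mathcal H_0^{-1}$ has norm at most some $1/\kappa_0$. Hence
$\det M=e^{\ell_\kappa(M)}$ there. In all cases $|\det M|\le e^{\ell_\kappa(M)}$.

The function $\ell_\kappa$ is $\kappa^{-1}$-Lipschitz in trace norm, hence
$\kappa^{-1}\sqrt N$-Lipschitz in Hilbert--Schmidt norm. As in \cite{GZ},
Gaussian concentration gives
\begin{equation}\label{conc}
\PP(|\ell_\kappa(M)-\E\ell_\kappa(M)|>t)\le2e^{-ct^2}.
\end{equation}
By Cauchy--Schwarz, $\E\det M=(1+o(1))\,\E e^{\ell_\kappa(M)}$, and therefore
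$\E\ell_\kappa(M)=\log\E\det M+O(1)$.

Only involutions contribute to the expansion of $\E\det M$. With a standard
Gaussian $W$, this gives
\[
\E\det M=\E\prod_j\Big(1+d_j\Big(b+\frac{\mathrm iW}{\sqrt N}\Big)\Big)
=e^{Nb^2/2}\,\E\prod_j\Big(1+\frac{\mathrm id_jW}{\sqrt N}\Big)
e^{-\mathrm id_jW/\sqrt N},
\]
where the contour was shifted by $\mathrm i\sqrt Nb$. The last product is
$e^{\|d\|^2W^2/2}+o(1)$, and its modulus is at most $e^{a_0W^2/2}$. Its mean is
thus $(1-\|d\|^2)^{-1/2}+o(1)$. We conclude that
$\E\ell_\kappa(M)=Nb^2/2+O(1)$.

Apply \eqref{conc} with $t=\eta N/3$ on a fine sup-norm net of such vectors $d$,
of cardinality $e^{O(N)}$. On $\{\|G\|_\op\le L\}$ the function
$d\mapsto\ell_\kappa(M)/N$ is Lipschitz in sup-norm, so the bound extends to all
$d$. Finally, for $d=g'(x)$ the difference $\nabla F(x)-M$ has bounded trace
norm.
\end{proof}

\section{The TAP formula, with superexponential probability.}\label{appB}
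For $y\in\R^N$ let
\[
Z_N(y)=2^{-N}\sum_\sigma\exp\Big(H_N(\sigma)+\sum_i(h+y_i)\sigma_i\Big),\qquad
H_N(m)=\frac{N\beta}2\la m,Gm\ra .
\]
We recall a theorem of Chen, Panchenko and Subag. Let $\mathcal B_n(m)$ be the set
of tuples of configurations $(\sigma^1,\dots,\sigma^n)$ with
$|\la\sigma^k,m\ra-\|m\|^2|<\eps$ for all $k$, and
$|\la\sigma^k,\sigma^l\ra-\|m\|^2|<\delta$ for all $k\ne l$. For a distribution
function $\alpha$ on $[0,1]$, let $u_\alpha$ solve
$\partial_tu+\frac{\beta^2}2(\partial_x^2u+\alpha(\partial_xu)^2)=0$ with
$u(1,x)=\log2\cosh x$. With $v=\|m\|^2$, put
\[
\mathcal T(m)=\inf_\alpha\Big\{\frac1N\sum_i\inf_x\big(u_\alpha(v,x)-m_ix\big)
-\frac{\beta^2}2\int_v^1t\,\alpha(t)\,dt\Big\}.
\]

\begin{teor}[{\cite[Theorem 1]{CPS}}]\label{cps}
Let $C,\eta>0$. If $\eps,\delta$ are small enough and $n$ is large enough, then
for large $N$, with probability at least $1-e^{-CN}$,
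\[
\Big|\frac1{nN}\log\sum_{\mathcal B_n(m)}
e^{\sum_k(H_N(\sigma^k)-H_N(m))}-\mathcal T(m)\Big|<\eta
\quad\text{for all }m\in[-1,1]^N .
\]
\end{teor}

\begin{prop}\label{tap}
Let $\beta\le1$ and $C,\eta>0$. For large $N$, with probability at least
$1-e^{-CN}$,
\[
\Big|\frac1N\log Z_N(y)-\max_m\{\ft(m)+\la y,m\ra\}\Big|\le\eta
\quad\text{for all }\|y\|\le1 .
\]
\end{prop}

\begin{proof}
We first check that
\begin{equation}\label{classical}
\mathcal T(m)=\log2-\frac1N\sum_iI(m_i)+\frac{\beta^2}4(1-v)^2,
\end{equation}
which is the generalized Plefka condition of \cite{CPS}. The choice
$\alpha\equiv1$ gives this value. For general $\alpha$, let
$dM_t=\beta(1-M_t^2)dW_t$ with $M_v=m_i$, where $W$ is a Brownian motion. The
control formula of \cite{AC} gives
\[
u_\alpha(v,x)\ge\E\log2\cosh\Big(x+\beta^2\int_v^1\alpha M\,dt+\beta(W_1-W_v)\Big)
-\frac{\beta^2}2\int_v^1\alpha\,\E M^2dt .
\]
Using $\log\cosh z\ge M_1z-I(M_1)$ and It\^o's formula, we obtain
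\[
u_\alpha(v,x)-m_ix\ge\log2-I(m_i)
+\frac{\beta^2}2\int_v^1\big(1-(1-\alpha)\E M^2\big)dt .
\]
The average of $\E M_t^2$ over $i$ is at most $v+\beta^2(t-v)\le t$. Inserting
this in the definition of $\mathcal T$ proves \eqref{classical}.

On $\mathcal B_n(m)$ we have
$\|n^{-1}\sum_k\sigma^k-m\|^2\le4/n+\delta+2\eps$. Let $\mathcal G_y$ be the Gibbs
measure associated with $Z_N(y)$. For suitable $\eps,\delta,n$, Theorem \ref{cps}
and \eqref{classical} show that
\[
\Big|\frac1{nN}\log\mathcal G_y^{\otimes n}(\mathcal B_n(m))
-\ft(m)-\la y,m\ra+\frac1N\log Z_N(y)\Big|\le\frac\eta2
\]
for all $m$ and all $\|y\|\le1$. The first term is nonpositive. It remains to see
that every probability measure $\mathcal G$ on $\{\pm1\}^N$ admits an $m$ with
$\mathcal G^{\otimes n}(\mathcal B_n(m))\ge c(n,\eps,\delta)>0$.

Choose $K$ with $3/K<\min(\eps,\delta)$. By Ramsey's theorem and exchangeability,
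with probability at least $c$ all pairwise overlaps of $K+n$ independent samples
from $\mathcal G$ lie in an interval of length $1/K$. On this event the last $n$
samples belong to $\mathcal B_n(m)$, where $m$ is the average of the first $K$.
Conditioning on the first $K$ samples gives the claim.
\end{proof}

\end{document}
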